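# ORDER-OPTIMAL LEARNING-AUGMENTED ONLINE SCHEDULING ON UNRELATED MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online scheduling on $m\ge3$ unrelated machines when every job arrives with a predicted machine. Suppose that the predictions disagree with an optimal schedule on at most $k\ge1$ jobs, and that in this schedule those jobs place load at most $\eta\,\mathrm{OPT}$ on each machine. For $0<\varepsilon,\eta\le1$, we prove that the best makespan ratio of a $(1+\varepsilon)$-consistent algorithm on such inputs is

$$\Theta\left(1+\frac{\log(1+\min\{k,m\})}{\log(1+\varepsilon/\eta)}\right),$$

with universal constants. One deterministic algorithm attains this bound without knowing $k$, $\eta$, or $\mathrm{OPT}$. The lower bound covers randomized algorithms tuned to $k$ and $\eta$, and the same formula holds with rejection. For the $q$-norm of the loads, with $2\le q<\infty$ and arbitrarily many machines, we prove that the optimal robustness is $\Theta(q/\varepsilon^{1-1/q})$. This improves polynomially in $1/\varepsilon$ on the guarantee obtained by switching between algorithms.

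## 1 INTRODUCTION

In online scheduling on unrelated machines, each job has a separate processing time on every machine and must be placed irrevocably on arrival. The optimal competitive ratio for makespan is $\Theta(\log m)$, even with randomization (Azar et al., 1995; Aspnes et al., 1997). A predictor that recommends a machine for each job offers a way around this bound. One would like near-optimal cost when its recommendations are perfect (*consistency*), a guarantee when they are arbitrary (*robustness*), and a gradual transition between the two (*smoothness*).

Anonymous (2027) studied these goals on identical machines. For $\varepsilon<1/2$, they showed that the optimal robustness of a deterministic $(1+\varepsilon)$-consistent makespan algorithm is $\Theta(\min\{m,1/\varepsilon\})$, and they also treated rejection. They left heterogeneous machines and randomized algorithms open. Their smoothness bounds depend on the cost of obeying every prediction. On unrelated machines, one wrong prediction can make that cost arbitrarily large, so such bounds cannot distinguish an almost perfect predictor from a useless one.

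We determine, up to constant factors, what a mostly correct assignment is worth. We measure error job by job, through the number $k$ of mispredicted jobs and their relative load $\eta$ in an optimal schedule. Neither quantity limits the size of a mispredicted job on the machine wrongly recommended for it.

The main difficulty is that errors spread. A wrong prediction fills a machine, the algorithm diverts correctly predicted jobs from it, and those jobs use up the room needed to correct later errors. A potential function can control this process, but its growth rate must be matched to the unknown value of $k$. Our algorithm first screens jobs with doubly exponentially decreasing size thresholds. Either only $\mathrm{poly}(k)$ jobs remain, and their count supplies a suitable growth rate, or the parameters lie in a range where one fixed potential works for every $k$.

Our contributions, for $0<\varepsilon\le1$, are as follows:

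- We give a deterministic $(1+\varepsilon)$-consistent makespan algorithm that attains the ratio in the abstract for all $k\ge1$ and $0<\eta\le1$ simultaneously. For fixed $\varepsilon$, any $k$ wrong predictions cost a factor $O(\log(1+k))$, independently of $m$ (Section 3.4).
- We prove a matching randomized lower bound on $m\ge3$ unrelated machines, with and without rejection. In particular, the optimal robustness is $\Theta(\varepsilon^{-1}\log m)$ (Section 3.5).
- For $q$-norms with $2\le q<\infty$ and unrestricted $m$, we show that the optimal robustness is $\Theta(q/\varepsilon^{1-1/q})$. When the benchmark may be any schedule close to the predictions, we also obtain upper and lower bounds with the same dependence on $\eta$ (Section 4).

## 2 RELATED WORK

**Classical online scheduling.** Aspnes et al. (1997) combine a convex potential with doubling, and Azar et al. (1995) prove lower bounds using shrinking random sets of machines. For $q$-norms, Awerbuch et al. (1995) show that greedy assignment is $O(q)$-competitive, and Caragiannis (2008) obtains its exact ratio $1/(2^{1/q}-1)$. We build on all of these techniques.

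**Scheduling with predictions.** Our prediction model, the consistency cap in Eq. (4), and the idea of constraining an algorithm by extending a prefix to a perfectly predicted input come from Anonymous (2027). Guyot & Lassota (2025) obtain a ratio linear in the number of wrong assignments on identical machines with class constraints. Lattanzi et al. (2020) and Li & Xian (2021) predict machine weights and round the resulting fractional schedules. Job-wise errors also appear in offline scheduling (Xefteris, 2026; Bampis et al., 2026). Our dependence on $k$ is in the spirit of the discrete-smoothness guarantees of Azar et al. (2023) for set cover and facility location.

**Consistency–robustness trade-offs.** Switching between the predictions and a worst-case algorithm, as in Mahdian et al. (2012), gives $(1+\varepsilon)$-consistency with robustness $O(\varepsilon^{-1}\log m)$ for makespan and $O(q/\varepsilon)$ for $q$-norms. Its guarantee can fall to the worst-case bound after one wrong prediction. Grigorescu et al. (2024) study fractional convex covering with advice and ask when switching is optimal. Our results show that its robustness guarantee has the optimal order for makespan, but not for fixed $q\ge2$. The dependence on $\varepsilon$ in our $q$-norm bound has a counterpart in speed scaling (Bamas et al., 2020).

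## 3 ORDER-OPTIMAL SCHEDULING FOR MAKESPAN

### 3.1 Problem Setup

Job $j$ reveals processing times $p_{ij}\in(0,\infty]$ for $i\in[m]$ and a prediction $h_j$ with $p_{h_jj}<\infty$. It must be assigned at once to a machine where its processing time is finite. The input length is unknown.

A schedule $\sigma$ has load vector $\ell^\sigma$ and makespan $\|\ell^\sigma\|_\infty$. Let $S$ be the load vector obtained by following every prediction, and let $H=\|S\|_\infty$. Predictions are *perfect* if $H=\mathrm{OPT}$. An algorithm is $(1+\varepsilon)$-*consistent* if its expected cost is at most $(1+\varepsilon)\mathrm{OPT}$ under perfect predictions. Inputs are fixed independently of the algorithm's random choices. Throughout, $0<\varepsilon\le1$, and asymptotic notation hides universal constants.

Relative to $\sigma$, job $j$ is *good* if $\sigma(j)=h_j$ and *bad* otherwise. The load vector of the bad jobs in $\sigma$ is

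$$\mu_i^\sigma:=\sum_{j:\,\sigma(j)=i\ne h_j}p_{ij}.$$

For $k\in\{1,2,\dots,\infty\}$ and $0<\eta\le1$, an input has *error at most* $(k,\eta)$ if some optimal $\sigma$ has at most $k$ bad jobs and $\|\mu^\sigma\|_\infty\le\eta\,\mathrm{OPT}$. Let $\mathrm{Ratio}_A(k,\eta)$ be the supremum of the expected makespan of $A$ divided by $\mathrm{OPT}$ over these inputs. The robustness of $A$ is $\mathrm{Ratio}_A(\infty,1)$. We write

$$L:=\log_2(1+\min\{k,m\})\ge1.$$

### 3.2 The Screen-and-Price Algorithm

The algorithm runs in phases, each with a scale $\Lambda$. For the current job $j$, put

$$h:=h_j,\qquad x:=\frac{p_{hj}}{\Lambda},\qquad z_i:=\frac{8p_{ij}}{\varepsilon\Lambda}.$$

**Screening.** Each machine passes through stages $s=0,1,\dots$. Let $N_s:=2^{4^s}$. If $h$ is in stage $s$ and $x\le2^{-s}/N_s$, the job is *cleared* and assigned to $h$. Once the values $x$ cleared by $h$ in this stage sum to at least $2^{-s}$, the machine advances to stage $s+1$.

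All other jobs are *suspects*. Machines receive ranks $r_i=1,2,\dots$ in the order in which a suspect's prediction first names them.

**Pricing.** Machine $i$ has three accounts $u_i,a_i,b_i$, initially zero. Define

$$\alpha_i:=2\log_2(1+r_i),\qquad d_n:=2\log_2(1+\min\{n,m\}),\qquad \chi(b):=e^{1-1/b},$$

with $\chi(0)=0$. The $n$th suspect of the phase has the following options, where $i$ ranges over machines with $p_{ij}<\infty$.

| Option | Machine | Update | Price |
|---|---|---|---|
| Follow | $h$ | $u_h\leftarrow u_h+x$ | $(u_h+x)^{\alpha_h}-u_h^{\alpha_h}$ |
| Adaptive override | $i$ | $a_i\leftarrow a_i+z_i$ | $(a_i+z_i)^{d_n}-a_i^{d_n}$ |
| Fixed override | $i$ | $b_i\leftarrow b_i+z_i$ | $\chi(b_i+z_i)-\chi(b_i)$ |

The suspect's *quote* is the smallest of these prices. Each phase may spend at most one unit.

> **Algorithm 1: Screen-and-Price**
>
> Start a phase with $\Lambda=\min_i p_{i1}$. For each arriving job:
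>
> 1. If screening clears the job, assign it to $h$ and update the stage of $h$.
> 2. Otherwise, update the suspect count and ranks, and compute the quote.
>    - If paying it keeps the phase's spending at most $1$, execute a cheapest option and pay the quote.
>    - If not, double $\Lambda$, reset all stages, ranks, counters, accounts, and spending, and process the job again in the new phase.

Earlier assignments are never changed. The algorithm uses $O(m)$ memory and $O(m)$ price evaluations per job and per doubling.

### 3.3 Feasibility of a Phase

**Lemma 1 (Load in a phase).** *The potential of each nonempty account, namely $u_i^{\alpha_i}$, $a_i^{d_n}$, or $\chi(b_i)$, never exceeds the amount spent on that account. A phase adds at most $5\Lambda$ to each machine, of which at most $\varepsilon\Lambda/4$ comes from overrides.*

*Proof.* A placement raises the potential and the spending equally. By induction, every potential, and hence every account, is at most $1$. Increasing $n$ therefore cannot increase $a_i^{d_n}$. The three accounts represent loads of at most $\Lambda$, $\varepsilon\Lambda/8$, and $\varepsilon\Lambda/8$. Cleared jobs add at most $\Lambda\sum_s2^{-s}(1+1/N_s)\le3\Lambda$. □

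The central step is to show that the budget suffices once the scale is large enough.

**Theorem 2 (Feasibility).** *Suppose a schedule $\sigma$ has at most $k$ bad jobs and satisfies*

$$\|\ell^\sigma\|_\infty\le C,\qquad \|\mu^\sigma\|_\infty\le\eta C.\tag{1}$$

*Then a phase can pay every quote if its scale is at least*

$$\Lambda^*:=C\max\left\{4,\frac{10L}{\ln(1+2^{-17}\varepsilon/\eta)}\right\}.\tag{2}$$

*Proof sketch.* Put $c=C/\Lambda$. Screening ensures that either all $d_n$ are $O(L)$, or $L=O(e^{cL})$. We bound the total quote $W$ of bad suspects using adaptive overrides in the first case and fixed overrides in the second. Both give $W=O((\eta/\varepsilon)cLe^{cL})$. A good suspect is expensive only if bad suspects have paid to fill its predicted machine. This bounds the sum of all quotes by

$$\frac23+(1+e^{8cL})W,\tag{3}$$

which is less than $1$ for $\Lambda\ge\Lambda^*$. Appendix A.1 contains the full proof. □

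### 3.4 Performance Guarantees

**Theorem 3 (Consistency, smoothness, and robustness).** *On every input, the loads $\ell$ of Algorithm 1 satisfy*

$$\ell_i\le S_i+\varepsilon H\qquad\text{for all }i.\tag{4}$$

*Moreover, for every schedule with at most $k$ bad jobs that satisfies Eq. (1),*

$$\|\ell\|_\infty\le O\left(1+\frac{L}{\log(1+\varepsilon/\eta)}\right)C.\tag{5}$$

*Proof.* If $\Lambda\ge2H$, the values $x$ predicted to any machine sum to at most $1/2$. Every machine then stays in stage zero and clears every job. Thus each job is eventually assigned, and overrides occur only at scales below $2H$. These scales sum to less than $4H$, so Lemma 1 gives Eq. (4).

The first scale is at most $C$. By Theorem 2, every scale is less than $2\Lambda^*$, so Lemma 1 bounds the makespan by $20\Lambda^*$. Concavity gives $\ln(1+2^{-17}y)\ge2^{-17}\ln(1+y)$ for $y\ge0$, which proves Eq. (5). □

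**Interpretation.** Eq. (4) gives makespan at most $(1+\varepsilon)H$, so the algorithm keeps the consistency and solution-quality guarantees of Anonymous (2027). Eq. (5) remains useful however large $H$ becomes. It applies to all comparison schedules in the same execution.

### 3.5 Lower Bounds and Optimality

All our lower bounds use one random prefix. Its parameters are integers $g,T\ge1$ and sizes $x,z>0$.

Take disjoint machine sets $U_0,V_0$ of sizes $g^T$ and $2^T$. For $s=1,\dots,T$, independently choose uniform subsets $U_s\subseteq U_{s-1}$ and $V_s\subseteq V_{s-1}$ of sizes $g^{T-s}$ and $2^{T-s}$. In round $s$, release $|V_s|$ jobs predicted to each $i\in U_{s-1}$, in a fixed order. Such a job has processing time

$$\frac{x}{|V_s|}\ \text{ on }i,\qquad \frac{z}{|U_s|}\ \text{ on each machine of }V_{s-1},\qquad\infty\ \text{ elsewhere}.$$

Write $U_T=\{i_U\}$ and $V_T=\{i_V\}$. For a given algorithm, let $f_s$ be the fraction of round-$s$ predictions it follows, and put $\phi:=\sum_s\mathbb E f_s$. A job *fixed to* machine $i$ is one that can run only on $i$ and is predicted there.

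**Lemma 4 (The random prefix).** *After the prefix, the algorithm's expected loads on $i_U$ and $i_V$ are $x\phi$ and $gz(T-\phi)/2$. Every realization has a schedule $\sigma$ with at most $(2g)^T-1$ bad jobs that leaves $i_U$ and $i_V$ empty. It places good load $x$ on every other machine of $U_0$ and bad load $z$ on every other machine of $V_0$.*

*Proof.* The first $s$ rounds depend only on the sets with indices below $s$. Conditional on these rounds and the algorithm's decisions, $i_U$ and $i_V$ are uniform in $U_{s-1}$ and $V_{s-1}$. Round $s$ raises the average loads of these sets by $xf_s$ and $gz(1-f_s)/2$. Summing gives the expectations.

To construct $\sigma$, follow the round-$s$ predictions to $U_{s-1}\setminus U_s$. For each $i\in U_s$, send its round-$s$ jobs to the $|V_s|$ machines of $V_{s-1}\setminus V_s$, one per machine. This produces the stated loads and $\sum_s(2g)^{T-s}\le(2g)^T-1$ bad jobs. □

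**Lemma 5 (Consistency forces following).** *If $gz\ge4\varepsilon x$, every randomized $(1+\varepsilon)$-consistent algorithm has $\phi\ge T/2$.*

*Proof.* Append a job of size $xT$ fixed to $i_V$. Then $H=\mathrm{OPT}=xT$ for every realization. Consistency and Lemma 4 give $gz(T-\phi)/2\le\varepsilon xT$. □

**Theorem 6 (General lower bound).** *For $m\ge3$, $k\ge1$, and $0<\eta\le1$, every randomized $(1+\varepsilon)$-consistent algorithm $A$ satisfies*

$$\mathrm{Ratio}_A(k,\eta)=\Omega\left(1+\frac{L}{\log(1+\varepsilon/\eta)}\right).$$

*Proof sketch.* Take $z=\eta$ and append a unit job fixed to $i_U$. For suitable parameters, the schedule in Lemma 4 is optimal with makespan $1$, while Lemma 5 forces expected makespan at least $1+xT/2$. Appendix A.2 contains the full proof. □

Theorem 3 with $C=\mathrm{OPT}$ and Theorem 6 give our main result.

**Theorem 7 (Optimality at every error level).** *For $m\ge3$ unrelated machines, $1\le k\le\infty$, and $0<\varepsilon,\eta\le1$,*

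$$\inf_A\mathrm{Ratio}_A(k,\eta)=\Theta\left(1+\frac{\log(1+\min\{k,m\})}{\log(1+\varepsilon/\eta)}\right),$$

*where $A$ ranges over randomized $(1+\varepsilon)$-consistent algorithms. Algorithm 1 attains this order for all $(k,\eta)$ simultaneously.*

**Interpretation.** Randomization and advance knowledge of the error bounds save at most a constant factor. For $\eta\ge\varepsilon$, the ratio is $\Theta(\eta L/\varepsilon)$, so the price of consistency multiplies the logarithmic loss. For $\eta\le\varepsilon$, further accuracy helps only logarithmically. As $\min\{k,m\}$ grows, a constant ratio is possible exactly when $\eta/\varepsilon\le\min\{k,m\}^{-\Omega(1)}$.

**Rejection.** Suppose job $j$ may be rejected at penalty $p_{0j}\in(0,\infty]$, and predictions may recommend rejection. The cost is $N(\ell):=\ell_0+\max_{i\ge1}\ell_i$, where $\ell_0$ is the total penalty. Define consistency and error using $N$ in place of makespan.

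**Corollary 8 (Optimality with rejection).** *The formula in Theorem 7 also holds with rejection, and one deterministic algorithm attains it for all $(k,\eta)$.*

*Proof.* Treat rejection as machine $0$ and run Algorithm 1 with parameter $\varepsilon/2$. We have $\|\ell\|_\infty\le N(\ell)\le2\|\ell\|_\infty$ for all load vectors. Eq. (4) gives $N(\ell)\le(1+\varepsilon)N(S)$, and Eq. (5) with $C=\mathrm{OPT}$ gives the upper bound. Infinite penalties give the lower bound. □

## 4 ORDER-OPTIMAL SCHEDULING FOR NORMS OF THE LOADS

### 4.1 Problem Setup

The objective is now $\|\ell\|:=(\sum_i\ell_i^q)^{1/q}$, where $2\le q<\infty$. There is no rejection, and the number of machines is unrestricted. Predictions are perfect if $\|S\|=\mathrm{OPT}$, and consistency is defined as before.

Let $\mathrm{Ratio}^{(q)}_A(\eta)$ be the supremum of $\mathbb E\|\ell^A\|/\|\ell^\sigma\|$ over inputs and schedules $\sigma$ with $\|\mu^\sigma\|\le\eta\|\ell^\sigma\|$. Here $\sigma$ need not be optimal. Upper bounds therefore apply in particular to optimal schedules, whereas our lower bound for $\eta<1$ concerns this wider benchmark. At $\eta=1$, the definition is exactly the usual robustness.

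Set

$$\gamma:=1-\frac1q,\qquad \bar q:=q-\gamma,\qquad F(t):=\frac1{(1+1/t)^{1/\bar q}-1}.$$

The function $F$ is increasing, and concavity of $y\mapsto(1+y)^{1/\bar q}-1$ gives $F(2t)\le2F(t)$. Since $q/2\le\bar q\le q$,

$$F(t)=\begin{cases}\Theta(t^{1/\bar q}),&t\le e^{-2q},\\ \Theta\big(q/\ln(1+1/t)\big)=\Omega(1),&t\ge e^{-2q}.\end{cases}\tag{6}$$

### 4.2 The Two-Account Greedy Algorithm

The objective now supplies its own potential, so neither screening nor doubling is needed.

> **Algorithm 2: Two-Account Greedy**
>
> Set $\kappa=(2/\varepsilon)^\gamma$ and $u=b=0$. For each job $j$, with $h=h_j$, execute the cheapest of these options:
>
> - Assign it to $h$ and add $p_{hj}$ to $u_h$, at price $(u_h+p_{hj})^q-u_h^q$.
> - Assign it to any $i$ and add $p_{ij}$ to $b_i$, at price $\kappa^q\big((b_i+p_{ij})^q-b_i^q\big)$.

The actual load vector is $u+b$.

### 4.3 Performance Guarantees

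Fix $\sigma$ and scale the input so that $\|\ell^\sigma\|=1$ and $\|\mu^\sigma\|\le\eta$. For the final accounts, define

$$t:=\kappa\eta,\qquad B:=\kappa\|b\|,\qquad \omega:=\big((B+t)^q-B^q\big)^{1/q}.$$

**Lemma 9 (Account inequality).** *We have $\|u\|^q+B^q\le(1+\omega)^q$.*

*Proof.* The price of an option is nondecreasing in the current value of its account. Compare each bad job's choice with the account $b_{\sigma(j)}$. By convexity, bad jobs pay in total

$$W\le\kappa^q\big(\|b+\mu^\sigma\|^q-\|b\|^q\big)\le\omega^q.$$

Let $v$ be the part of $u$ formed by bad jobs. These jobs pay at least $\|v\|^q$, so $\|v\|\le\omega$.

Let $y$ be the predicted load vector of the good jobs placed in $b$. Comparing their choices with following, and using $u+y\le v+\ell^\sigma$, bounds their total payment by

$$G\le\|u+y\|^q-\|u\|^q\le(1+\|v\|)^q-\|u\|^q.$$

The payments $W+G$ include all payments for $v$ and $b$, so $\|v\|^q+B^q\le W+G$. Hence

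$$\|u\|^q+B^q\le\omega^q+(1+\|v\|)^q-\|v\|^q\le(1+\omega)^q,$$

where the last step uses $\|v\|\le\omega$ and convexity. □

**Theorem 10 (Consistency, smoothness, and robustness).** *For $2\le q<\infty$, Algorithm 2 always has cost at most $(1+\varepsilon)\|S\|$. For every $0<\eta\le1$, it satisfies*

$$\mathrm{Ratio}^{(q)}(\eta)\le(1+\varepsilon)\big(1+O(F(\eta/\varepsilon^\gamma))\big).$$

*Proof sketch.* Hölder's inequality bounds the cost by $(1+\varepsilon)(\|u\|^q+B^q/2)^{1/q}$. Lemma 9 controls this expression. When the error is small, the unused half of $B^q$ offsets the loss unless $B$ is also small. Appendix B.1 contains the full proof. □

### 4.4 Lower Bounds and Optimality

We reuse the random prefix of Section 3.5 with a different perfect extension.

**Lemma 11 (Consistency forces following for $q$-norms).** *If $T\le q$ and $gz\ge96\,\varepsilon^\gamma g^{T/q}x$, every randomized $(1+\varepsilon)$-consistent algorithm has $\phi\ge T/2$.*

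*Proof.* Put $X=gzT/(48\varepsilon)$. The hypothesis gives

$$g^T(2xT)^q\le\varepsilon X^q.\tag{7}$$

Append a job of size $X$ fixed to $i_V$ and a job of size $X/2$ fixed to each other machine of $V_0$. The predicted loads satisfy

$$\|S\|^q\le X^q+2^T(X/2)^q+g^T(xT)^q\le3X^q.$$

Define weights $y_i=(S_i/\|S\|)^{q-1}$. Then $y_{i_V}\ge1/3$ and $\langle y,S\rangle=\|S\|\le2X$. Hölder's inequality gives $\|\ell\|\ge\langle y,\ell\rangle$ for every load vector $\ell$.

For a prefix job $j$ and any feasible machine $i\ne h_j$, Eq. (7) yields

$$\frac{y_{h_j}p_{h_jj}}{y_ip_{ij}}\le\frac{xg^{T-1}}z\left(\frac{2xT}X\right)^{q-1}\le\frac{\varepsilon X}{2gzT}<\frac12.$$

Thus a schedule that places prefix load $D$ on $i_V$ has cost at least $\|S\|+D/6$. In particular, the predictions are perfect. Consistency and Lemma 4 give $gz(T-\phi)/12\le2\varepsilon X=gzT/24$. □

**Theorem 12 (General lower bound).** *For $2\le q<\infty$, $0<\eta\le1$, and unrestricted $m$, every randomized $(1+\varepsilon)$-consistent algorithm $A$ satisfies*

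$$\mathrm{Ratio}^{(q)}_A(\eta)\ge1+\Omega\big(F(\eta/\varepsilon^\gamma)\big).$$

*Proof sketch.* One round followed by a large job fixed to $i_U$ gives the first regime of Eq. (6). Up to $q$ rounds followed by a unit job give the second. Appendix B.2 contains the full proof. □

Taking $\eta=1$ in Theorems 10 and 12 gives the following consequence.

**Corollary 13 (Optimal robustness).** *For $2\le q<\infty$, $0<\varepsilon\le1$, and unrestricted $m$, the optimal robustness under $(1+\varepsilon)$-consistency is $\Theta(q/\varepsilon^{1-1/q})$, for both deterministic and randomized algorithms.*

**Interpretation.** The price of consistency depends on the objective. It grows as $1/\varepsilon$ for makespan, but only as $1/\sqrt\varepsilon$ for the Euclidean norm.

## 5 CONCLUSION

We determined, up to universal constants, how the best makespan ratio on unrelated machines depends on the consistency requirement and on the number and load of mispredicted jobs. One deterministic algorithm has the optimal order at every error level, even compared with randomized algorithms, and the result extends to rejection. For $q$-norms with $q\ge2$, we obtained the optimal order of robustness. Our constants are large and have not been optimized. Our lower bounds use unrelated processing times, so better error dependence may be possible on identical or related machines.

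## REFERENCES

Anonymous. Near-optimal learning-augmented online scheduling with and without rejection. Under review at ICLR, 2027.

J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 1997.

B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, and J. Vitter. Load balancing in the $L_p$ norm. In *FOCS*, 1995.

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.

Y. Azar, D. Panigrahi, and N. Touitou. Discrete-smoothness in online algorithms with predictions. In *NeurIPS*, 2023.

É. Bamas, A. Maggiori, L. Rohwedder, and O. Svensson. Learning augmented energy minimization via speed scaling. In *NeurIPS*, 2020.

E. Bampis, B. Escoffier, D. Fotakis, G. Mitropoulos, and M. Xefteris. What to predict for efficient scheduling on parallel machines. arXiv:2611.13980, 2026.

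I. Caragiannis. Better bounds for online load balancing on unrelated machines. In *SODA*, 2008.

E. Grigorescu, Y.-S. Lin, and M. Song. Learning-augmented algorithms for online concave packing and convex covering problems. arXiv:2411.08332, 2024.

D. Guyot and A. Lassota. Minimalistic predictions for online class constraint scheduling. In *ICLR*, 2025.

S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii. Online scheduling via learned weights. In *SODA*, 2020.

S. Li and J. Xian. Online unrelated machine load balancing with predictions revisited. In *ICML*, 2021.

M. Mahdian, H. Nazerzadeh, and A. Saberi. Online optimization with uncertain information. *ACM Transactions on Algorithms*, 2012.

M. Xefteris. From estimates to schedules: Learning-augmented restricted assignment. arXiv:2606.08377, 2026.

## A DEFERRED PROOFS FOR MAKESPAN (SECTION 3)

### A.1 Feasibility of a Phase

Fix $\sigma$ as in Theorem 2 and a phase with $\Lambda\ge\Lambda^*$. Our counts and sums include every suspect quoted in the phase, including a final suspect whose quote is not paid, if there is one. Put

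$$c:=C/\Lambda\le\frac14,\qquad w:=\frac{8\eta c}{\varepsilon},\qquad\lambda:=2304\,Le^{cL}.$$

The values $x$ of the good jobs predicted to any machine sum to at most $c$. The values $z_i$ of the bad jobs that $\sigma$ assigns to $i$ sum to at most $w$.

Eq. (2) gives $e^{10cL}-1\le2^{-17}\varepsilon/\eta$. Since $ye^{9y}\le e^{10y}-1$ for $y\ge0$,

$$2e^{8cL}\lambda w=36864\,\frac\eta\varepsilon\,cLe^{9cL}\le\frac{36864}{2^{17}}<\frac13.\tag{8}$$

In particular, $\lambda w\le1$.

**Lemma 14 (Screening dichotomy).** *Every ranked machine has $\alpha_i\le2L$. Moreover, at least one of the following holds:*

*(a) every suspect has $d_n\le14L$;*

*(b) $k<m$ and $L\le64e^{cL}$.*

*Proof.* A machine to which no bad job is predicted receives predictions of normalized volume at most $c$. It stays in stage zero and clears all its jobs. Hence at most $\min\{k,m\}$ machines are ranked, proving the first claim.

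If $k\ge m$, then $d_n\le2L$. Suppose $k<m$, and let $s$ be minimal with $N_s\ge2k$. Since $N_0=2$ and $N_{s+1}=N_s^4$, we have $N_s\le(2k)^4$.

*Case 1: $c<2^{-s}/2$.* The volume cleared by any machine in stage $s$ is at most $c+k2^{-s}/N_s<2^{-s}$. No machine advances beyond that stage, so every suspect has $x>2^{-s}/N_s$. Each ranked machine therefore has at most $c\,2^sN_s\le N_s/2\le8k^4$ good suspects. Consequently,

$$n+1\le8k^5+k+1\le(k+1)^7,$$

which gives (a).

*Case 2: $c\ge2^{-s}/2$.* Using $2k\le(k+1)^2$,

$$c^2\ge\frac1{4\log_2N_s}\ge\frac1{16\log_2(2k)}\ge\frac1{32L}.$$

Thus $L\le32(cL)^2\le64e^{cL}$, which gives (b). □

**Lemma 15 (Bad suspects).** *The total quote $W$ of the bad suspects is at most $\lambda w$.*

*Proof.* For a bad suspect $j$, write $i=\sigma(j)$ and $z=z_i\le w$. Let $Z_i$ be the amount spent on $a_i$ and $b_i$ during the whole phase. Then $\sum_iZ_i\le1$, and by Lemma 1 both potentials are always at most $Z_i$.

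*Case (a) of Lemma 14.* Put $d=14L$. From $\lambda w\le1$ we get $dw\le1/4$. The adaptive override on $i$ has price at most $dz(a_i+z)^{d_n-1}$.

If $a_i\ge1/4$ at the time of the quote, then

$$(a_i+z)^{d_n-1}\le4a_i^{d_n}e^{4dz}\le11Z_i.$$

These suspects contribute at most $11dw\sum_iZ_i\le11dw$.

If $a_i<1/4$, then $a_i+z\le1/2$, so the price is at most $2dz(1+\min\{n,m\})^{-2}$. Each index $n$ occurs once, and all the values $z$ sum to at most $mw$. These suspects contribute at most

$$2dw\left(\sum_{n\ge1}\frac1{(1+n)^2}+\frac m{(1+m)^2}\right)\le2dw.$$

Hence $W\le13dw=182Lw\le\lambda w$.

*Case (b) of Lemma 14.* Now $36L^2w\le\lambda w\le1$. We use the fixed override on $i$.

If $b_i\ge1/(4L)$, then

$$\frac{\chi(b_i+z)}{\chi(b_i)}\le e^{16L^2z}\le1+32L^2z.$$

The price is at most $32L^2zZ_i$, so these suspects contribute at most $32L^2w$.

If $b_i<1/(4L)$, then $b_i+z\le1/(2L)\le1/2$. The derivative $\chi'(b)=b^{-2}e^{1-1/b}$ increases on $(0,1/2]$. Since $L=\log_2(1+k)\ge1$, the price is at most

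$$4L^2e^{1-2L}z\le\frac{4L^2w}{k}.$$

There are at most $k$ such suspects. Hence $W\le36L^2w\le\lambda w$. □

**Lemma 16 (Good suspects).** *The total quote of the good suspects is at most $2/3+e^{8cL}W$.*

*Proof.* For a ranked machine $i$, let $v_i$ be the part of its final account $u_i$ formed by bad suspects, and let $Y_i$ be what those suspects paid. Convexity gives $v_i^{\alpha_i}\le Y_i$. Also, $\sum_iY_i\le W$.

Consider a good suspect of normalized size $x$ predicted to $i$. Let $y$ be the total normalized size of the earlier good suspects predicted to $i$. The current account is at most $v_i+y$, so the quote is at most

$$(v_i+y+x)^{\alpha_i}-(v_i+y)^{\alpha_i}.$$

These bounds telescope to at most $(v_i+c)^{\alpha_i}$.

If $v_i\le1/4$, this quantity is at most $2^{-\alpha_i}=(1+r_i)^{-2}$. Otherwise it is at most $v_i^{\alpha_i}e^{4c\alpha_i}\le e^{8cL}Y_i$. The ranks are distinct and $\sum_{r\ge1}(1+r)^{-2}<2/3$, so summing over machines proves the claim. □

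*Proof of Theorem 2.* By Lemma 16, Eq. (3) bounds the sum of all quotes. By Lemma 15 and Eq. (8), this is at most $2/3+2e^{8cL}\lambda w<1$. No quote can therefore exceed the remaining budget. □

### A.2 General Lower Bound

*Proof of Theorem 6.* Use the random prefix with $z=\eta$ and append a unit job fixed to $i_U$. If $g=1$ or $x=1$, the schedule of Lemma 4 extends to a schedule of makespan $1$. It is optimal, and its bad load is at most $\eta$ on every machine. If also $gz\ge4\varepsilon x$, Lemmas 4 and 5 show that some realization has expected ratio at least $1+xT/2$. It remains to choose parameters that use at most $m$ machines and $k$ bad jobs.

*Case 1: $\eta\ge4\varepsilon$.* Choose

$$g=1,\qquad x=\frac\eta{4\varepsilon},\qquad T=\lfloor\log_2\min\{k+1,m-1\}\rfloor\ge1.$$

There are $1+2^T\le m$ machines and $2^T-1\le k$ bad jobs. Since $(m-1)^2\ge m+1$, we have $T\ge L/4$. The ratio is at least $1+\eta L/(32\varepsilon)$. This suffices because $\ln(1+\varepsilon/\eta)\ge\varepsilon/(2\eta)$.

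*Case 2: $\eta<4\varepsilon$.* Put $K=\min\{k,m\}$ and choose

$$g=\lceil4\varepsilon/\eta\rceil\ge2,\qquad x=1,\qquad T=\lfloor\log_{2g}K\rfloor.$$

If $T\ge1$, then $g^T+2^T\le(2g)^T\le K$, so both restrictions hold. The ratio is at least $1+T/2$, a bound that is trivial when $T=0$. Finally,

$$1+\frac T2\ge\max\left\{1,\frac12\log_{2g}(2K)\right\},$$

and $\log(2g)=O(\log(1+\varepsilon/\eta))$ because $\varepsilon/\eta>1/4$. □

## B DEFERRED PROOFS FOR NORMS OF THE LOADS (SECTION 4)

### B.1 Consistency, Smoothness, and Robustness

*Proof of Theorem 10.* Use the notation of Lemma 9, and put

$$P:=(\|u\|^q+B^q)^{1/q},\qquad Q:=(\|u\|^q+B^q/2)^{1/q}.$$

Then $\max\{Q,B\}\le P\le1+\omega$. Since $(2^{1/q}/\kappa)^{1/\gamma}=2^{1/(q-1)}\varepsilon/2\le\varepsilon$, Hölder's inequality gives

$$\|u+b\|\le\|u\|+B/\kappa\le(1+\varepsilon)Q.$$

When $\sigma$ is the predicted schedule, Lemma 9 applies with $\eta=\omega=0$. Hence $Q\le1$, proving the bound $(1+\varepsilon)\|S\|$.

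For $\eta>0$, it suffices to prove $Q\le1+O(F(t))$, since $t\le2\eta/\varepsilon^\gamma$. We first show that

$$P\le\max\left\{2,\frac{4q}{\ln(1+1/t)}\right\}.\tag{9}$$

Suppose $P>2$ and set $\rho=q/P$. We have $(P-1)^q\le\omega^q\le(P+t)^q-P^q$. Dividing by $P^q$ gives $e^{-2\rho}\le e^{t\rho}-1$. If $t\rho\ge1$, then $\rho\ge\ln(1+1/t)$. Otherwise $e^{t\rho}-1\le2t\rho$, so

$$1/t\le2\rho e^{2\rho}\le e^{4\rho}-1.$$

Both cases give Eq. (9). By Eq. (6), this settles $t\ge e^{-2q}$.

Now suppose $t<e^{-2q}$. Eq. (9) gives $B\le P\le2$, and therefore $\omega\le B+t\le3$. We may assume $Q>1$. Then

$$B^q/2=P^q-Q^q<(1+\omega)^q-1\le q4^{q-1}\omega,$$

so $B\le8\omega^{1/q}$. Also, $t\le\min\{1,\omega\}$ implies $t\le\omega^{1/q}$. Consequently,

$$\omega^q\le qt(B+t)^{q-1}\le q9^{q-1}t\,\omega^\gamma\le18^q\,t\,\omega^\gamma.$$

Since $\bar q=q-\gamma\ge q/2$, we obtain $\omega\le324\,t^{1/\bar q}$. Thus $Q\le1+\omega\le1+O(F(t))$ by Eq. (6). □

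### B.2 General Lower Bound

*Proof of Theorem 12.* Write $\theta=\eta/\varepsilon^\gamma$ and $\mathcal R=\mathrm{Ratio}^{(q)}_A(\eta)\ge1$. We use two choices of parameters. In each, $\sigma$ is the schedule of Lemma 4 extended by the appended job.

**One round.** Let $M=\max\{1,\theta^{-1/\bar q}\}$ and choose

$$T=x=1,\qquad g=\lceil M^{q-1}\rceil,\qquad z=96(\varepsilon/g)^\gamma.$$

Lemma 11 applies. Append a job of size $Y=20000M$ fixed to $i_U$. The algorithm's expected cost is at least $Y+1/2$.

Since $(q-1)\gamma=\bar q-1$ and $M^{-\bar q}\le\theta$,

$$\|\mu^\sigma\|=z\le96\,\varepsilon^\gamma M^{1-\bar q}\le96\eta M\le\eta\|\ell^\sigma\|.$$

Moreover, $z\le96$ and $1+96^q\le97^{2(q-1)}$, so concavity gives

$$\|\ell^\sigma\|=(Y^q+g-1+z^q)^{1/q}\le Y+\frac{M^{q-1}+96^q}{qY^{q-1}}\le Y+\frac14.$$

Therefore

$$\mathcal R\ge\frac{Y+1/2}{Y+1/4}=1+\Omega\big(\min\{1,\theta^{1/\bar q}\}\big).\tag{10}$$

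**Several rounds.** Set $z=\eta/2$ and choose the remaining parameters as follows:

- If $\theta\ge1$, take $g=1$, $x=\theta/192$, and $T=\lfloor q\rfloor$.
- If $\theta<1$, take $g=\lceil384/\theta\rceil$, $x=1$, and $T=\lfloor q/\log_2g\rfloor$.

Whenever $T\ge1$, Lemma 11 applies. Append a unit job fixed to $i_U$. Then

$$\|\mu^\sigma\|\le2^{T/q}z\le\eta,\qquad 1\le\|\ell^\sigma\|\le g^{T/q}+\eta\le3.$$

It follows that $\mathcal R\ge(1+xT/2)/3$, which also holds trivially when $T=0$. For $\theta\ge1$, we have $xT=\Omega(q\theta)$. For $\theta<1$, we have $1+T/2\ge q/(2\log_2g)$ and $\log g=O(\ln(1+1/\theta))$. In both cases,

$$\mathcal R=\Omega\left(\frac q{\ln(1+1/\theta)}\right).\tag{11}$$

If $\theta\le e^{-2q}$, Eqs. (6) and (10) prove the theorem. Otherwise $\theta^{1/\bar q}\ge e^{-4}$, so Eq. (10) gives $\mathcal R\ge1+\Omega(1)$ and hence $\mathcal R-1=\Omega(\mathcal R)$. Eqs. (6) and (11) then give $\mathcal R-1=\Omega(F(\theta))$. □
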